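# Eigenfunctions in the orthogonal–unitary crossover: How many can obey the one-parameter law?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-parameter model of the orthogonal–unitary crossover treats the real and imaginary parts of an eigenfunction as independent Gaussians with a fixed ratio of variances. We determine how many eigenfunctions of an $N\times N$ random matrix can follow this model. Time-reversal symmetry is broken by a Gaussian term of any strength, either in an ensemble with an arbitrary confinement potential or on top of an orthogonally invariant real matrix with an arbitrary spectrum. The parameter is fitted level by level, within a fixed range that excludes the two pure symmetry classes. At most $CN(\varepsilon+1/N)^{3/4}$ levels then have an intensity distribution within Kolmogorov distance $\varepsilon$ of the model. For $C/N\le\varepsilon\le1$ we construct a confinement potential, depending on $N$ and $\varepsilon$, that attains this bound up to a constant factor.

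## I. Introduction

The local intensity $v=N|\psi(1)|^2$ of a normalized eigenvector $\psi\in\mathbb C^N$ governs the level widths and conductance peaks of a quantum dot. For partially broken time-reversal symmetry, Kanzieper and Freilikher [1] composed $\psi$ from independent real and imaginary parts with fixed weights. This gives the density

$$\mathcal P_a(v)=X e^{-vX^2}I_0\big(vX\sqrt{X^2-1}\big),\qquad X=(1-a)^{-1/2},\tag{1}$$

which also appears in Ref. [2]. Here $a$ is the value assigned to the *phase rigidity* $\rho=|\psi^T\psi|^2$. Orthogonal symmetry corresponds to $a=1$ and unitary symmetry to $a=0$. Equation (1) fits microwave data as well as the more elaborate theories do [3].

In the Gaussian ensemble of Pandey and Mehta [4], however, $\rho$ fluctuates [5,6]. Van Langen, Brouwer and Beenakker [7] found its distribution at the band center, and showed that Eq. (1) amounts to neglecting these fluctuations. Later work treated correlations between eigenvectors of that ensemble [8] and the universality of its eigenvalues [9]. These results do not say whether a different spectrum can suppress the fluctuations. The question is natural for the model of Ref. [1], which was formulated for a general confinement potential.

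We consider two families of Hermitian ensembles, with symmetry-breaking strength $\alpha>0$. A *confined* ensemble has density

$$P[H]\propto F(\lambda)\exp\big\{-\|\mathrm{Im}\,H\|^2/2\alpha^2\big\}.\tag{2}$$

Here $\mathrm{Im}$ is taken entrywise, the norm is Hilbert–Schmidt, and $F\ge0$ is any function of the spectrum $\lambda_1<\dots<\lambda_N$ that makes (2) normalizable. A confinement potential $V$ corresponds to $F=e^{-\mathrm{tr}V(H)}$, and quadratic $V$ gives the Pandey–Mehta ensemble. A *perturbed* ensemble is

$$H=H_0+\alpha G.\tag{3}$$

Here $G$ is Hermitian with density $\propto e^{-\mathrm{tr}G^2/2}$, and $H_0$ is an independent real symmetric matrix with any orthogonally invariant law.

Fix a closed interval $\mathcal I\subset(0,1)$ of positive length. Throughout, $c$ and $C$ denote positive constants that depend only on $\mathcal I$. Call the $j$th level *$\varepsilon$-regular* if, for some $a\in\mathcal I$ that may depend on $j$,

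$$\sup_{v\ge0}\Big|\Pr\big(N|\psi_j(1)|^2\le v\big)-\int_0^v\mathcal P_a\Big|\le\varepsilon.\tag{4}$$

**Theorem.**

*(i) Every confined or perturbed ensemble has at most $CN(\varepsilon+1/N)^{3/4}$ levels that are $\varepsilon$-regular.*

*(ii) For every $\alpha$, $N$ and $C/N\le\varepsilon\le1$, there is a real-analytic potential $V$ of quadratic growth whose confined ensemble has at least $cN\varepsilon^{3/4}$ levels that are $\varepsilon$-regular.*

The proof uses the Dyson eigenvector flow [10], an inequality of the Bogoliubov type used by Mermin and Wagner [11], and the matrix description of noncolliding Brownian motions due to Katori and Tanemura [12]. The construction is suggested by the known concentration of eigenvector overlaps for outlying eigenvalues [13].

## II. Local intensities and phase rigidity

We rescale energies so that $\alpha=1$. Angular brackets denote averages. Fix a level $j$ and write $\rho=\rho_j$.

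### A. Reduction to the fluctuations of $\rho$

Choose the phase of $\psi_j$ so that $\psi_j^T\psi_j\ge0$, with a random overall sign. Then

$$\psi_j=\sqrt{\tfrac{1+\sqrt\rho}{2}}\;o+i\sqrt{\tfrac{1-\sqrt\rho}{2}}\;o'.\tag{5}$$

By orthogonal invariance, $(o,o')$ is a uniformly distributed real orthonormal pair, independent of $\rho$. A $2\times2$ corner of a Haar orthogonal matrix, multiplied by $\sqrt N$, is within $C/N$ in total variation of four independent standard normal variables [14]. The law of $v$ is therefore within $C/N$ of the mixture $\langle\mathcal P_\rho\rangle$.

The Laplace transform of $\mathcal P_\rho$ is $[(1+s)^2-s^2\rho]^{-1/2}$. At $s=1$ it equals $z=(4-\rho)^{-1/2}$, and at $s=1/2$ it equals $g(z)=2z/\sqrt{1+5z^2}$. Under (4), both $\langle z\rangle$ and $\langle g(z)\rangle$ are within $\varepsilon+C/N$ of their values at $\rho=a$. Since $g''\le-c$ on the range of $z$, subtracting the tangent line gives

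$$\langle(\rho-a)^2\rangle\le C(\varepsilon+1/N).\tag{6}$$

Conversely, suppose that $a=\langle\rho\rangle\in\mathcal I$. Near $\mathcal I$, the limiting Gaussian density of two components of (5) is a $C^2$ function of $\rho$ with values in $L^1$. The linear term of its Taylor expansion at $a$ averages to zero. Hence the joint law of the two components is within $C(\mathrm{Var}\,\rho+1/N)$ of the one-parameter model in total variation. In particular, (4) holds with this error.

### B. Identities at a fixed spectrum

Let $U$ be the matrix of eigenvectors. The matrix $W=U^TU$ is symmetric and unitary, and $\rho=|W_{jj}|^2$. Put $d_k=\lambda_j-\lambda_k$, $x_k=1/d_k$ for $k\ne j$, and $x_j=0$. Define

$$\Gamma=\sum_kx_k^2,\qquad\Theta=\sum_kx_k^4,\qquad m=\sum_kx_k^2|W_{jk}|^2\le(1-\rho)\Gamma.\tag{7}$$

For $l\ne j$, let $\partial_l$ be $\partial/\partial z$ at $z=0$ under the infinitesimal rotation $\psi_j\to\psi_j+z\psi_l$, $\psi_l\to\psi_l-\bar z\psi_j$. Thus

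$$\partial_l\psi_j=\psi_l,\qquad \partial_l\bar\psi_l=-\bar\psi_j,\qquad \partial_lH=d_l\psi_l\psi_j^*,$$

and $\partial_l$ annihilates all the other $\psi$'s and $\bar\psi$'s. For any weight $e^{-S}dU$, Haar invariance gives $\langle\partial_l\phi\rangle=\langle\phi\,\partial_lS\rangle$.

In the rest of this subsection the ensemble is confined, and averages are conditional on the spectrum. Then $S=\frac14(\mathrm{tr}H^2-\mathrm{tr}HH^T)$, so that

$$\partial_lS=\tfrac12d_l\sum_nd_n\bar W_{jn}W_{nl}.$$

For $k\ne j$, the minors $D_{lk}=\bar W_{jj}\bar W_{lk}-\bar W_{jl}\bar W_{jk}$ satisfy $\partial_lD_{lk}=0$ and $D_{jk}=0$. Unitarity of $W$ gives

$$\sum_{l\neq j}x_lD_{lk}\,\partial_lS=\tfrac12d_k\bar W_{jk}\bar W_{jj}.$$

Let $f$ be a real polynomial. Integrate by parts with $\phi=x_lD_{lk}W_{jk}W_{jj}f(\rho)$ and sum over $l$. This yields

$$\tfrac12d_k\big\langle\rho f|W_{jk}|^2\big\rangle=\sum_lx_l\Big\langle D_{lk}\big[W_{jj}W_{lk}f+2W_{jk}W_{jl}(\rho f)'\big]\Big\rangle.\tag{8}$$

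Multiplying by $x_k$ and summing over $k$, we obtain

$$\tfrac12\big\langle\rho f\,(1-\rho-2T)\big\rangle=\big\langle2(\rho f)'(q-b^2)-f\bar q\big\rangle,\tag{9}$$

where

$$T=\sum_{k,l}x_kx_l|W_{kl}|^2,\qquad q=\bar W_{jj}\sum_{k,l}x_kx_l\bar W_{kl}W_{jk}W_{jl},\qquad b=\sum_kx_k|W_{jk}|^2.$$

Unitarity implies $T\le\Gamma$, $|q|\le m$ and $b^2\le m$. For $f=1$, the real part of (9) and the bound in (7) give

$$\langle\rho(1-\rho)\rangle\le2\Gamma.\tag{10}$$

### C. Brownian representation

Let $H_t=H_0+B_t$ for $0\le t\le1$, where $B_t$ is Hermitian Brownian motion with $B_1$ distributed as $G$. A perturbed ensemble is the law of $H_1$. We may assume that $H_0$ has simple spectrum, because a small change of $H_0$ changes this law little in total variation. To obtain a confined ensemble, give $H_0$ Lebesgue measure on the real symmetric matrices and weight the paths by $F(\lambda(1))$.

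The eigenvalues never collide, and [10]

$$d\lambda_k=d\beta_{kk}+h_k\,dt,\qquad d\psi_j=\sum_kx_k\psi_k\,d\beta_{kj}-\tfrac12\Gamma\psi_j\,dt.\tag{11}$$

Here $h_k=\sum_{l\ne k}(\lambda_k-\lambda_l)^{-1}$, and before the weighting $\beta$ is a Hermitian Brownian motion. Its off-diagonal part is independent of the eigenvalue paths. Conditionally on these paths, the second equation therefore holds in both families.

Define

$$w_t=\exp\Big(-2\int_t^1\Gamma\Big),\qquad Y_t=w_t\rho_t-a.$$

Then $\int_0^1w\Gamma\,dt\le\frac12$, $Y_0=w_0-a$ and $Y_1=\rho-a$. Equation (11) gives $dW_{jj}=2\sum_kx_kW_{jk}\,d\beta_{kj}-\Gamma W_{jj}\,dt$. Consequently, with a martingale $\mathcal M$,

$$dY=4wm\,dt+d\mathcal M,\qquad(d\mathcal M)^2=8w^2\rho m\,dt.\tag{12}$$

We also need the action of the generator $\mathcal L=\frac12\nabla^2+h\cdot\nabla$ on $\Gamma$ and $\Theta$. We have $h_j-h_k=2x_k+\sum_{l\ne j,k}x_l^2/(x_l-x_k)$. Symmetrizing in $k$ and $l$ gives

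$$\mathcal L\sum_kx_k^p=p(p-1)\sum_kx_k^{p+2}+\frac p2\sum_{k\ne l}x_k^2x_l^2\,\frac{x_k^{p-1}-x_l^{p-1}}{x_k-x_l}.$$

The cases $p=2,4$ and direct differentiation yield

$$0\le\mathcal L\Gamma\le2\Gamma^2,\qquad\mathcal L\Theta\le12\Gamma\Theta,\qquad|\nabla\Gamma|^2\le8\Gamma^3.\tag{13}$$

Finally, we extend the representation of Ref. [12] to distinct starting points. Let $\Delta(\lambda)=\prod_{k<l}(\lambda_l-\lambda_k)$. For $n$ independent standard Brownian paths started at $\lambda$, and any functional $\Psi\ge0$,

$$\big\langle\Psi;\ \text{no collision before time }t\big\rangle=c_{n,t}\,\Delta(\lambda)\int dU\,e^{-\|\mathrm{Im}K\|^2/2t}\big\langle\Psi(\mathrm{spec}\,Z^K)\big\rangle.\tag{14}$$

Here $K=U\,\mathrm{diag}(\lambda)\,U^*$ and $Z^K_u=\mathrm{Re}K+i(1-u/t)\,\mathrm{Im}K+\xi_u$. The process $\xi$ is Hermitian Brownian motion with its imaginary part pinned to zero at $u=t$.

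To verify (14), start $H$ from Lebesgue measure on the real symmetric matrices and read it backward from $H_t=K$. The reversed matrix path is $Z^K$, and $K$ has the measure $e^{-\|\mathrm{Im}K\|^2/2t}\Delta^2\,d\lambda\,dU$. The eigenvalues start from the measure $\Delta\,d\lambda$ and follow the Doob transform, by $\Delta$, of Brownian motion killed at collisions. Their path measure is thus $\Delta(\lambda(t))$ times the killed Wiener measure, which is reversible. Comparing the two descriptions proves (14) for almost every $\lambda$, and weak continuity extends it to all simple $\lambda$.

Let $\Pi_t(\lambda)$ be the probability of no collision before time $t$. In a confined ensemble, given $\lambda(1)$, the paths $u\mapsto\lambda(1-u)$ are therefore Brownian motions conditioned not to collide before $u=1$. Their drift is $\nabla\log\Pi_{1-u}$.

## III. Upper bound on the number of regular levels

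By (6), it suffices to show that at most $CN\varepsilon^{3/4}$ levels satisfy $\langle(\rho-a)^2\rangle\le\varepsilon$ for some $a\in\mathcal I$. We may assume $\varepsilon\le c$. Let $\tau$ be an independent time, uniform on $[\frac12,1]$. We shall prove that each such level obeys

$$\Pr\big(\Gamma(\tau)\ge c,\ \Theta(\tau)\le C\varepsilon\big)\ge\tfrac13.\tag{15}$$

### A. Fluctuations created along the flow

Condition on the eigenvalue paths. Equation (12), together with $(2Y+a)^2\ge0$ and $m\le\Gamma$, gives

$$\frac d{dt}\langle Y^2\rangle=8w\langle m(2Y+a)\rangle\ge4aw\langle m\rangle-\frac{16}a\,w\Gamma\langle Y^2\rangle.$$

Since $\int_0^1 w\Gamma\,dt\le\frac12$, the integrating factor lies between $1$ and $e^{8/a}$ for every path. Integrating and then averaging over the paths, we find

$$\sup_t\langle Y_t^2\rangle\le C\varepsilon,\qquad\Big\langle\int_0^1wm\,dt\Big\rangle\le C\varepsilon.\tag{16}$$

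### B. Upper bound on $\Theta$

Let $\langle\cdot\rangle_t$ be the average conditional on the eigenvalue paths over $[t,1]$. The eigenvalue process is autonomous. Hence, at fixed $H_0$, the eigenvectors of $H_t$ have the conditional weight $e^{-S}dU$ with $S=\|H_t-H_0\|^2/2t$. Here $\partial_kS=-d_k\psi_j^*H_0\psi_k/t$, and integration by parts gives

$$J_k:=\big\langle|\partial_kS|^2\big\rangle_t=\frac{d_k}t\big\langle\psi_j^*H_0\psi_j-\psi_k^*H_0\psi_k\big\rangle_t.\tag{17}$$

Put $p_k=\langle|W_{jk}|^2\rangle_t$. Since $\partial_k(\bar W_{jk}W_{jj})=2|W_{jk}|^2-\rho$, a second integration by parts shows that

$$\langle\rho_t\rangle_t\le2p_k+\sqrt{p_kJ_k}\le\sqrt{p_k}\,\big(2+\sqrt{J_k}\big).$$

Multiply by $x_k^4$, sum, and apply the Cauchy–Schwarz inequality:

$$\langle\rho_t\rangle_t^2\,\Theta^2\le8\langle m\rangle_t\,(\Gamma\Theta+J),\qquad J=\sum_{k\neq j}x_k^6J_k\ge0.\tag{18}$$

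We control $J$ through the motion of the levels. In the reversed time $u=1-t$, and given $(H_0,H_1)$, the matrix is a Brownian bridge with drift $(H_0-H_t)/t$. The drift of $\lambda_k$ is thus $h_k+(\psi_k^*H_0\psi_k-\lambda_k)/t$. By (17) and (13), the drift of $\Theta$ has, for $t\ge\frac12$, the conditional mean

$$\mathcal L\Theta+4\Theta/t-4J\le12\Gamma\Theta+8\Theta-4J.$$

For $\eta>0$, apply Itô's formula in reversed time to $w\eta/(\Theta+\eta)$. This quantity lies in $[0,1]$ and is convex in $\Theta$. Using $dw/du=-2\Gamma w$ and $\eta\Theta/(\Theta+\eta)^2\le\frac14$, we get

$$4\Big\langle\int_{1/2}^1\frac{\eta wJ}{(\Theta+\eta)^2}\,dt\Big\rangle\le1+\Big\langle\int_{1/2}^1(5\Gamma+2)\,w\,dt\Big\rangle\le\frac92.\tag{19}$$

To justify the averaging, stop when $\lambda$ leaves a compact set of simple spectra. On such a set $\|H_0\|$ is integrable. Then enlarge the set and use monotone convergence.

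Inequality (19) also holds with $\Gamma\Theta$ in place of $J$, because $\int_0^1 w\Gamma\,dt\le\frac12$. Combining (16), (18) and (19) by the Cauchy–Schwarz inequality gives

$$\Big\langle\int_{1/2}^1w\rho_t\,\frac\Theta{\Theta+\eta}\,dt\Big\rangle\le C\sqrt{\varepsilon/\eta}.$$

By (16), replacing $w\rho_t$ by $a$ costs at most $C\sqrt\varepsilon$. Taking $\eta$ to be a large constant times $\varepsilon$, we conclude that

$$\Pr\big(\Theta(\tau)>C\varepsilon\big)\le\tfrac13.\tag{20}$$

### C. Lower bound on $\Gamma$

To complete the proof of (15), we show that

$$\Pr\big(\Gamma(t)\ge c\big)\ge\tfrac23\qquad\text{for each }t\in[\tfrac12,1].\tag{21}$$

*Perturbed ensembles.* Equation (16) at $t=0$ implies $c\le\int_0^1\Gamma\,dt\le C$ with probability at least $1-C\varepsilon$. By (13), both the absolute drift and the rate of quadratic variation of $\log\Gamma$ are at most $8\Gamma$. Stop when $\int\Gamma\,dt$ exceeds $C$ and apply Doob's inequality. Outside a further event of probability $\frac14$, the oscillation of $\log\Gamma$ on $[0,1]$ is bounded by a constant. This proves (21).

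*Confined ensembles.* Markov's inequality and (10) give $\Gamma(1)\ge c$ with probability at least $1-C\varepsilon$. Condition on $\lambda(1)$. We must show that the levels do not spread too quickly in reversed time. We claim that the standard deviation $s$ of any $n$ consecutive levels satisfies

$$\langle s(t)^2\rangle\le s(1)^2+n.\tag{22}$$

Apply (14) to these $n$ paths alone. Take for $\Psi$ the probability that the other paths avoid them and one another. Then

$$\Pi_t(\lambda)=c_{n,t}\,\Delta_n\int dU\,e^{-\|\mathrm{Im}K\|^2/2t}\,\varphi(K),$$

where $\Delta_n$ is the Vandermonde determinant of the $n$ levels. The function $\varphi(K)$ is the probability that the other paths stay ordered and that $Z^K$ stays, as an operator, between the adjacent ones.

This event is jointly convex in $K$ and the Gaussian paths. Marginals of log-concave functions are log-concave [15], so discretizing time shows that $\varphi$ is log-concave. It is also invariant under real orthogonal conjugation, and the average of $K$ over such conjugations is $K_0=(\mathrm{tr}K/n)\mathbf 1$. Hence $\varphi(K_0+\theta(K-K_0))$ is maximal at $\theta=0$ and nonincreasing for $\theta\ge0$. The Gaussian factor is nonincreasing as well.

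Let $y$ be the vector of deviations of the $n$ levels from their mean. Differentiation at $\theta=1$ gives $y\cdot\nabla\log\Pi_t\le n(n-1)/2$. The drift of $|y|^2=ns^2$ is therefore at most $n^2-1$, and (22) follows.

By symmetry, we may assume that the levels above $j$ supply at least half of $\Gamma(1)$. Put $\delta_i=\lambda_{j+i}-\lambda_j$. For $n=2,4,8,\dots$ with $n-1\le N-j$, let $\mu_n$ and $s_n$ be the mean and standard deviation of $\delta_0,\dots,\delta_{n-1}$, and set $\mu_1=0$. Then

$$\mu_n-\mu_{n/2}\le s_n\le\sum_{0<i<n}(\delta_i-\delta_{i-1})\sqrt{i/n}.$$

Use the first inequality at time $t$, then (22), and then the second inequality at time $1$. Summing the geometric series gives

$$\langle\mu_n(t)\rangle\le4\ell_n,\qquad\ell_n=\delta_{n-1}(1)+\sqrt n.$$

Let $\Sigma=\sum_nn/\ell_n^2$. If $\delta_{n-1}(1)\le\sqrt n$ for some $n$, then $\Sigma\ge\frac14$. Otherwise $\Sigma\ge\frac14\sum_nn/\delta_{n-1}(1)^2\ge\Gamma(1)/8$. In either case $\Sigma\ge c$.

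Let $R$ be the average of $\mu_n(t)/\ell_n$ with the weights $n/(\ell_n^2\Sigma)$, so that $\langle R\rangle\le4$. Since $\mu_n\ge\delta_{n/2}/2$, Jensen's inequality gives

$$16\,\Gamma(t)\ge\sum_n\frac n{\mu_n(t)^2}\ge\frac\Sigma{R^2}.$$

As $R\le16$ with probability at least $\frac34$, this proves (21).

### D. Counting the levels

Consider any simple spectrum, and let $\mathcal S$ be the set of levels with $\Gamma_j\ge\kappa$ and $\Theta_j\le\eta$. These levels are at least $\eta^{-1/4}$ apart. Put $L^2=\kappa/2\eta$.

For $j\in\mathcal S$, the levels within distance $L$ contribute at most $L^2\Theta_j\le\kappa/2$ to $\Gamma_j$. The more distant levels therefore contribute at least $\kappa/2$. Summing over $j$ and exchanging the sums,

$$\frac\kappa2\,|\mathcal S|\le\sum_{k=1}^N\ \sum_{\substack{j\in\mathcal S\\|\lambda_j-\lambda_k|>L}}\frac1{(\lambda_j-\lambda_k)^2}\le2N\Big(\frac1{L^2}+\frac{\eta^{1/4}}L\Big).$$

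For $\kappa=c$ and $\eta=C\varepsilon$ this reads $|\mathcal S|\le CN\varepsilon^{3/4}$. Apply it to the spectrum $\lambda(\tau)$, average, and use (15). This proves part (i) of the theorem.

## IV. Potentials that attain the bound

### A. A cluster with isolated satellites

Let $M$ be large. Place $M$ distinct levels in $[-1,1]$, and call them the *cluster*. Add $\lfloor M^{1/4}\rfloor$ positive *satellite* levels $\lambda_j$, at least $cM^{1/4}$ apart, such that each number

$$a_j=1-2M/\lambda_j^2$$

lies in the middle third of $\mathcal I$. This is possible because the allowed window has length of order $\sqrt M$. We show that, in a confined ensemble conditioned on this spectrum, every satellite obeys

$$\langle(\rho_j-a_j)^2\rangle\le C/M.\tag{23}$$

Fix a satellite $j$ and write $a=a_j$. We first evaluate $T$. Put $x_k=1/\lambda_j+e_k$. Then $e_j=-1/\lambda_j$, while $|e_k|\le C/M$ in the cluster and $|e_k|\le C|x_k|$ for the other satellites. Hence $\sum|e_k|\le C$ and $\sum e_k^2\le CM^{-1/2}$. The matrix $(|W_{kl}|^2)$ is doubly stochastic, so for every $W$

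$$2T=2M/\lambda_j^2+O(M^{-1/2})=1-a+O(M^{-1/2}).$$

Next, (8) with $f=1$ gives $\langle\rho|W_{jk}|^2\rangle\le12|x_k|\max_l|x_l|$. We use this for the satellites, and $x_k^2\le C/M$ for the cluster. The result is $\langle\rho m\rangle\le C/M$.

Now take $f=\rho(\rho-a)$ in (9). The right side is at most $C\langle\rho m\rangle$ in modulus, and $1-\rho-2T=-(\rho-a)+O(M^{-1/2})$. By the Cauchy–Schwarz inequality,

$$\langle\rho^2(\rho-a)^2\rangle\le C/M.\tag{24}$$

It remains to exclude small values of $\rho$. Consider the reversed paths under an auxiliary law. The cluster paths are conditioned not to collide with one another, and the satellites are free Brownian motions. The true law is this law conditioned on the absence of all collisions.

Under the auxiliary law the top cluster path is a submartingale, because the noncollision probability increases with the top starting point. By (14), its final value is at most $1+\lambda_{\max}(\xi_1)$, where $\xi_1$ is real symmetric with density $\propto e^{-\mathrm{tr}\,\xi_1^2/2}$. This eigenvalue has mean at most $\sqrt{2M}$ [16], and variance at most $1$ by the Gaussian Poincaré inequality.

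Choose $\zeta>0$, depending only on $\mathcal I$, so that all satellites start above $(1+2\zeta)\sqrt{2M}$. Let $\mathcal E$ be the event that the cluster stays below $(1+\zeta)\sqrt{2M}$ and that no satellite moves by more than $M^{1/8}$. Doob's inequality and Brownian tail bounds give $\Pr(\mathcal E)\ge1-C/M$. Since $\mathcal E$ excludes collisions, its probability under the true law is at least as large.

On $\mathcal E$ we have $\Gamma\le C$ and $m\le CM^{-1/2}$ at all times, so $w_0\ge c$. By (12), $\rho\ge w_0+\mathcal M_1$, and the quadratic variation of $\mathcal M$ is at most $CM^{-1/2}$. The exponential martingale inequality, applied conditionally on the paths, gives

$$\Pr(\rho<c)\le C/M+e^{-c\sqrt M}.$$

Together with (24), this proves (23).

### B. Many clusters and the confinement potential

Given $\varepsilon$, take $M=\lceil C_1/\varepsilon\rceil$ with $C_1$ a large constant. The assumption $\varepsilon\ge C/N$ ensures $N\ge2M$. Take $\lfloor N/2M\rfloor$ translated copies of the spectrum just constructed, and put the remaining levels, all distinct, in one further group.

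Let the distances between the groups tend to infinity. The probability that free paths from different groups collide tends to zero. The conditioned paths of the groups therefore become independent, in total variation.

Given the paths, (11) is a linear system for $U_0^TU_t$, where $U_0$ is the real eigenvector matrix of $H_0$. This system starts from the identity and determines $W$. Its coefficients within each group are bounded, and those linking different groups tend to zero uniformly. Hence the law of each $\rho_j$ tends to its law for a single group.

At some finite separation we thus obtain a simple spectrum $\lambda^*$ with at least $cNM^{-3/4}$ satellites that obey (23), with a larger constant. Now set

$$V(x)=-\log\sum_{k=1}^N\exp\big\{-(x-\lambda_k^*)^2/\sigma^2\big\}.\tag{25}$$

This potential is real-analytic and grows quadratically. The eigenvalue density in (2) is proportional to

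$$\Delta(\lambda)^2\prod_ke^{-V(\lambda_k)}\int dU\,e^{-\|\mathrm{Im}H\|^2/2}.$$

The last factor is continuous, positive and bounded. As $\sigma\to0$ the eigenvalues settle into the wells, and $\Delta^2$ suppresses double occupancy. The spectrum therefore converges in probability to $\lambda^*$. Conditional averages are continuous at a simple spectrum, so (23) holds unconditionally for small $\sigma$.

For large $C_1$, each satellite then has $\langle\rho_j\rangle\in\mathcal I$. By Sec. II A it satisfies (4) with error at most $C/M\le\varepsilon$. There are at least $cN\varepsilon^{3/4}$ satellites, which proves part (ii).

## V. Conclusions

For $C/N\le\varepsilon\le1$, the largest fraction of levels that a confinement potential can make obey Eq. (1) to accuracy $\varepsilon$, with parameters in $\mathcal I$, is of order $\varepsilon^{3/4}$. In the extremal construction, about $1/\varepsilon$ levels act together to fix the phase rigidity, and they do so for only about $\varepsilon^{-1/4}$ satellites. In particular, the largest number of levels described to accuracy $C/N$ is of order $N^{1/4}$. For the satellites, the two-point estimate of Sec. II A also justifies the model's predictions for phases and for conductance peaks with two pointlike leads.

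No potential makes the model accurate across the spectrum. The derivation of (6) also applies to the intensity distribution pooled over any fixed set of $\nu N$ levels. Markov's inequality and Sec. III then show that its Kolmogorov distance from every $\mathcal P_a$ with $a\in\mathcal I$ is at least $c\nu^{4/3}-1/N$.

The upper bound holds for both families (2) and (3). Its sharpness has been shown here only for the first.
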